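\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand*{\bbE}{\mathbb{E}}
\newcommand*{\bbP}{\mathbb{P}}
\newcommand*{\bbQ}{\mathbb{Q}}
\newcommand*{\dd}{\mathrm{d}}
\newcommand*{\bigO}{\mathcal{O}}

\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{Thresholds instead of ratios: a short proof of the error bound\\
for de-Sequentialized Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De-Sequentialized Monte Carlo (dSMC) is a particle smoother that merges blocks
of time steps along a binary tree. Corenflos, Chopin and S\"arkk\"a showed that,
with $N$ particles, a balanced tree and normalized weights bounded by $\Omega$,
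its $\mathcal{L}_p$ error at horizon $T$ is
$\bigO(T^{2+\log_2\Omega}/\sqrt N)$. We give a short proof in which the random
denominator of the importance weights is never estimated. A weighted mean can
cross a threshold only if the unweighted mean of one fixed bounded function
crosses it too, and this observation carries Hoeffding's inequality from the
leaves to the root. The argument treats all $p$ at once and improves the bound
to $\bigO(T^{1+\log_2\Omega}/\sqrt N)$. We also show that the one-step
inequality behind the original bound is false as printed, and we prove a
corrected version.
\end{abstract}

{\bf Keywords:} Sequential Monte Carlo; Particle smoothing; Divide and conquer;
Self-normalized importance sampling; Stochastic order

\section{Introduction}
\label{sec:intro}

A state-space model describes a hidden Markov chain $X_0,\dots,X_T$, with
initial law $\bbP_0$ and transition kernels $P_t$, which is seen through noisy
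measurements. If $h_t(x_t)\geq0$ is the likelihood of the measurement made at
time $t$, or any other potential, the smoothing distribution is
\begin{equation}\label{eq:fk}
  \bbQ_{0:T}(\dd x_{0:T})\propto
  h_0(x_0)\,\bbP_0(\dd x_0)\prod_{t=1}^T h_t(x_t)\,P_t(\dd x_t\mid x_{t-1}).
\end{equation}
The dSMC algorithm of \citet{CCS2022}, hereafter CCS, approximates it by drawing
$N$ particles separately at every time and then merging neighbouring blocks
along a binary tree. A merge forms all pairs of particles, weights the pairs,
and resamples $N$ of them.

The main result of CCS (their Proposition~2.3 and Corollary~2.1) concerns the
output $\bbQ^N_{0:T}$. If the tree has depth $D$ and the normalized weights are
at most $\Omega$, then, for bounded $\varphi$,
\begin{equation}\label{eq:goal}
  \bbE\Big[\big|\bbQ^N_{0:T}(\varphi)-\bbQ_{0:T}(\varphi)\big|^p\Big]^{1/p}
  \leq C^p_{0:T}\,\frac{\|\varphi\|_\infty}{\sqrt N},
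\end{equation}
with $C^p_{0:T}=\bigO((4\Omega)^D)$. For a balanced tree this constant is
$\bigO(T^{2+\log_2\Omega})$.

The obstacle in proving such a bound is that a weighted mean is a ratio of two
dependent random sums. The usual remedy is to introduce an unnormalized
estimator, bound its moments, bound the moments of its total mass, and put the
two estimates back together. In this article we remove that step. To decide
whether the mean of $\varphi$ under weights $w$ exceeds a number $u$, it is
enough to know the sign of $\sum_n w_n(\varphi_n-u)$, in which the denominator
plays no part. We therefore propagate tail probabilities through the tree, and
take moments only at the root.

\subsection{Related work}
\label{subsec:related-work}

Sequential Monte Carlo (SMC) on trees was introduced by \citet{Lindsten2017},
who proved its consistency. \citet[Theorem~5]{Kuntz2024} obtained
$\mathcal{L}_p$ inequalities for it by extending the classical induction for
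particle filters to products of empirical measures. A very concise form of that
induction, for $p=2$, appears in \citet[Section~1.1]{Rebeschini2015}. There the
numerator and the denominator each contribute a term, which costs a factor $2$
at every reweighting. Hoeffding's inequality has also long been applied
inductively to particle methods, for example by \citet{Douc2005} and
\citet{Douc2011}, again with a separate estimate for the denominator.

The closest work is CCS itself. We keep three things from their proof: the
induction over the tree, the separate treatment of the resampling error, and the
replacement of the two factors of a product one at a time. We dispense with the
unnormalized estimator, the estimate of its mass, and the recursion on moments.
Our numbering of their results, and the corrections in
Section~\ref{sec:one-step}, refer to the arXiv version of February 2022. We have
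not compared it with the journal version.

Rewriting an inequality for a ratio as a linear inequality is an old device. It
was used by \citet{Geary1930} and \citet{Fieller1932} for quotients of Gaussian
variables, and \citet{Huber1964} treated $M$-estimators in a similar way. The
rule for adding stochastic bounds that we use is also standard
\citep[Chapter~1]{Shaked2007}. Our contribution is to notice that the two
together give a closed induction for dSMC.

\subsection{Contributions}
\label{subsec:contributions}

In Section~\ref{sec:bounds} we prove \eqref{eq:goal} for every tree and every
real $p\geq1$, with $C^p_{0:T}=\bigO(T\Omega^D)$. This is
$\bigO((2\Omega)^D)$, so it gains at least a factor $2^D$ on the original bound.
The only outside result needed is Hoeffding's inequality for independent bounded
variables. Section~\ref{sec:one-step} is not needed for this proof. It returns
to the one-step inequality of CCS, gives a counterexample to the printed
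constants, and derives a corrected inequality from the same observation. We end
with a brief discussion of the scope of the argument.

\section{Error bounds for dSMC}
\label{sec:bounds}

We first recall the algorithm, then show how reweighting acts on tail
probabilities, and finally run the induction. A \emph{test function} is a
measurable function with values in $[-1,1]$, and we write
$\|Z\|_p=\bbE[|Z|^p]^{1/p}$. For a probability measure $\rho$ and a bounded
function $w\geq0$, let
\[
  \Psi_w(\rho)(\dd x)=\frac{w(x)\rho(\dd x)}{\rho(w)} .
\]
If $\rho(w)=0$ we put $\Psi_w(\rho)=\rho$; any other convention would do. In
both cases $\rho(w\varphi)=\rho(w)\,\Psi_w(\rho)(\varphi)$.

\subsection{Tree structure and algorithm}
\label{subsec:tree}

Let $T\geq1$. Following CCS, choose probability measures $\nu_0,\dots,\nu_T$,
with $\nu_0\propto h_0\bbP_0$, such that for $t\geq1$
\[
  h_t(x_t)\,P_t(\dd x_t\mid x_{t-1})=\omega_t(x_{t-1},x_t)\,\nu_t(\dd x_t)
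\]
for a measurable function $\omega_t\geq0$. The partial smoothing distributions
are
\begin{equation}\label{eq:partial}
  \bbQ_{a:b}(\dd x_{a:b})=\frac1{L_{a:b}}
  \prod_{t=a+1}^b\omega_t(x_{t-1},x_t)\prod_{t=a}^b\nu_t(\dd x_t),
\end{equation}
with normalizing constants $0<L_{a:b}<\infty$. Thus $\bbQ_{t:t}=\nu_t$, and
$\bbQ_{0:T}$ is \eqref{eq:fk}.

Fix a binary tree whose nodes are intervals of times. The root is $0{:}T$, the
leaves are the single times, and every node $v=a{:}b$ with $a<b$ has two
children $l=a{:}(c-1)$ and $r=c{:}b$. The tree has $2T+1$ nodes. We write $d(v)$
for the distance from $v$ to the root and $D=\max_v d(v)$. Among the factors in
\eqref{eq:partial}, only $\omega_c$ belongs to neither child. Hence
$\bar\omega_c=\omega_cL_lL_r/L_v$ is the density of $\bbQ_v$ with respect to
$\bbQ_l\otimes\bbQ_r$, that is,
\begin{equation}\label{eq:stitch}
  \bbQ_v=\Psi_{\bar\omega_c}(\bbQ_l\otimes\bbQ_r),
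  \qquad (\bbQ_l\otimes\bbQ_r)(\bar\omega_c)=1 .
\end{equation}

The algorithm computes a random probability measure $\bbQ^N_v$ at each node,
using fresh randomness every time.
\begin{itemize}
\item At a leaf $t$, it forms the empirical measure $q^N_t$ of $N$ independent
  draws from a proposal $q_t$, and sets
  $\bbQ^N_{t:t}=\Psi_{\dd\nu_t/\dd q_t}(q^N_t)$.
\item At an internal node $v$, it forms
  $\widetilde\bbQ^N_v=\Psi_{\bar\omega_c}(\bbQ^N_l\otimes\bbQ^N_r)$, and lets
  $\bbQ^N_v$ be the empirical measure of $N$ conditionally independent draws
  from $\widetilde\bbQ^N_v$.
\end{itemize}
Rescaling $w$ does not change $\Psi_w$, so the constants $L_v$ need not be
known. The measures $\bbQ^N_l$ and $\bbQ^N_r$ are independent, because they come
from disjoint subtrees. We assume that
\begin{equation}\label{eq:assumption}
  \bar\omega_c\leq\Omega\quad\text{for all }c,
  \qquad
  \frac{\dd\nu_t}{\dd q_t}\leq K\quad\text{for all }t .
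\end{equation}
These functions are densities between probability measures, so $\Omega\geq1$ and
$K\geq1$.

\begin{remark}
The first condition in \eqref{eq:assumption} is the hypothesis of CCS. Their
induction starts from the error of an unweighted independent sample, which is
the case $q_t=\nu_t$, $K=1$. For other proposals the bound must depend on $q_t$,
since $q_t$ can give arbitrarily little mass to a set of $\nu_t$-probability
$1/2$ without affecting $\Omega$.
\end{remark}

\subsection{Reweighting}
\label{subsec:reweighting}

We measure errors in the usual stochastic order.

\begin{definition}
For real random variables, $U\preceq A$ means that
$\bbP(U\geq s)\leq\bbP(A\geq s)$ for all real $s$. For a probability measure
$\mu$, a random probability measure $\hat\mu$ and a random variable $A\geq0$, we
write $\hat\mu-\mu\preceq A$ if $\hat\mu(\varphi)-\mu(\varphi)\preceq A$ for
every test function $\varphi$.
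\end{definition}

The next proposition replaces the whole analysis of self-normalization.

\begin{proposition}\label{prop:reweighting}
Let $0\leq w\leq\Omega$ and $\mu(w)=1$. If $\hat\mu-\mu\preceq A$, then
$\Psi_w(\hat\mu)-\Psi_w(\mu)\preceq\Omega A$.
\end{proposition}

\begin{proof}
Fix a test function $\varphi$ and a real $s$, and put
$u=\Psi_w(\mu)(\varphi)+s$. We must show that the event
$E=\{\Psi_w(\hat\mu)(\varphi)\geq u\}$ has probability at most
$\bbP(\Omega A\geq s)$. This is trivial if $s\leq0$ or $u>1$. Otherwise
$u\in[-1,1]$, so the convex combination
\[
  g_u=\frac w\Omega\,\varphi+\Big(1-\frac w\Omega\Big)u
\]
is a deterministic test function. Every probability measure $\rho$ satisfies
\begin{equation}\label{eq:threshold}
  \rho(g_u)=u+\frac{\rho(w)}{\Omega}\big(\Psi_w(\rho)(\varphi)-u\big).
\end{equation}
Thus $\mu(g_u)=u-s/\Omega$, whereas $\hat\mu(g_u)\geq u$ on $E$. Therefore
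\[
  \bbP(E)\leq\bbP\big(\hat\mu(g_u)-\mu(g_u)\geq s/\Omega\big)
  \leq\bbP(A\geq s/\Omega).\qedhere
\]
\end{proof}

\subsection{Sample stitching}
\label{subsec:stitching}

Let $R$ denote a Rayleigh variable, so that $\bbP(R\geq s)=e^{-s^2/2}$ for
$s\geq0$. We use two standard facts.

\begin{itemize}
\item[(H)] The average $\bar Z$ of $N$ independent variables with values in
  $[-1,1]$ satisfies $\bbP(\bar Z-\bbE\bar Z\geq s)\leq e^{-Ns^2/2}$ for $s>0$
  \citep[Theorem~2]{Hoeffding1963}. In other words,
  $\bar Z-\bbE\bar Z\preceq R/\sqrt N$.
\item[(S)] Suppose that $U\preceq A$, and that $V\preceq B$ conditionally on a
  $\sigma$-field $\mathcal F$ for which $U$ is measurable. Then
  $U+V\preceq A+B$, where $A$ and $B$ are taken independent of each other and of
  $(\mathcal F,V)$. Indeed, conditioning first on $\mathcal F$ and then on $B$
  gives $\bbP(U+V\geq s)\leq\bbP(U+B\geq s)\leq\bbP(A+B\geq s)$.
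\end{itemize}

We can now state the main result: each node contributes one Rayleigh variable,
which is multiplied by $\Omega$ at each of its ancestors.

\begin{proposition}\label{prop:main}
Assume \eqref{eq:assumption}, and let $(R_v)$ be independent copies of $R$
indexed by the nodes of the tree. For every $N\geq1$,
\begin{equation}\label{eq:main}
  \bbQ^N_{0:T}-\bbQ_{0:T}\ \preceq\ \frac K{\sqrt N}\sum_v\Omega^{d(v)}R_v .
\end{equation}
\end{proposition}

\begin{proof}
Put $A_v=KR_v/\sqrt N$ at a leaf, and $A_v=\Omega(A_l+A_r)+R_v/\sqrt N$ at a
node with children $l$ and $r$. Since $K\geq1$, the variable $A_{0:T}$ is at
most the right-hand side of \eqref{eq:main}. We show by induction that
$\bbQ^N_v-\bbQ_v\preceq A_v$.

At a leaf, this is (H) followed by Proposition~\ref{prop:reweighting}, with
$w=\dd\nu_t/\dd q_t$ and $K$ in place of $\Omega$. At an internal node, for any
test function $g$,
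\begin{equation}\label{eq:product}
  (\bbQ^N_l\otimes\bbQ^N_r-\bbQ_l\otimes\bbQ_r)(g)
  =(\bbQ^N_l-\bbQ_l)(g')+(\bbQ^N_r-\bbQ_r)(g''),
\end{equation}
where $g'=\int g(\cdot,y)\,\bbQ_r(\dd y)$ and
$g''=\int g(x,\cdot)\,\bbQ^N_l(\dd x)$ are test functions. Conditioning on
$\bbQ^N_l$ fixes $g''$ and leaves the law of $\bbQ^N_r$ unchanged. By the
induction hypothesis and (S), the quantity \eqref{eq:product} is therefore
$\preceq A_l+A_r$. Proposition~\ref{prop:reweighting} and \eqref{eq:stitch} give
\[
  \widetilde\bbQ^N_v-\bbQ_v\preceq\Omega(A_l+A_r).
\]
Conditionally on $\widetilde\bbQ^N_v$, we have
$\bbQ^N_v-\widetilde\bbQ^N_v\preceq R_v/\sqrt N$ by (H). Adding these two bounds
by (S) yields $\bbQ^N_v-\bbQ_v\preceq A_v$.
\end{proof}

The $\mathcal{L}_p$ bound follows by taking moments. Let
$\kappa_p=2^{1/p}\|R\|_p=\sqrt2\,\{2\Gamma(1+p/2)\}^{1/p}$. This constant is of
order $\sqrt p$, and $\kappa_2=2$.

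\begin{corollary}\label{cor:lp}
Under \eqref{eq:assumption}, inequality \eqref{eq:goal} holds for all real
$p\geq1$, all $N\geq1$ and all bounded measurable $\varphi$, with
\[
  C^p_{0:T}=\kappa_pK\,(2T+1)\,\Omega^D\ \leq\ 2\kappa_pK\,(2\Omega)^D .
\]
If the tree is balanced, that is $D=\lceil\log_2(T+1)\rceil$, then
$C^p_{0:T}\leq3\kappa_pK\Omega\;T^{1+\log_2\Omega}$.
\end{corollary}

\begin{proof}
By scaling, assume that $\varphi$ is a test function. Let
$Z=\bbQ^N_{0:T}(\varphi)-\bbQ_{0:T}(\varphi)$, and let $A$ be the right-hand
side of \eqref{eq:main}. Applying \eqref{eq:main} to $\varphi$ and $-\varphi$
gives $\bbP(|Z|\geq s)\leq2\,\bbP(A\geq s)$. Integrating against
$ps^{p-1}\dd s$ and using the triangle inequality, we get
\[
  \|Z\|_p\leq2^{1/p}\|A\|_p\leq\kappa_pK(2T+1)\Omega^D/\sqrt N .
\]
Finally, $T+1\leq2^D$ for every tree, and $D\leq1+\log_2T$ for a balanced one.
\end{proof}

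As in CCS, almost sure convergence is an immediate consequence.

\begin{corollary}
Under \eqref{eq:assumption}, for every bounded measurable $\varphi$,
$\bbQ^N_{0:T}(\varphi)\to\bbQ_{0:T}(\varphi)$ almost surely as $N\to\infty$.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:lp} with $p=4$, the series
$\sum_N|\bbQ^N_{0:T}(\varphi)-\bbQ_{0:T}(\varphi)|^4$ has finite expectation.
\end{proof}

\section{The one-step moment inequality}
\label{sec:one-step}

CCS reach \eqref{eq:goal} through a statement about a single merge, which the
proof above bypasses. For completeness we now treat that statement too. Let
$\bar\omega_c$ be bounded, and let $\bbQ^N_l$ and $\bbQ^N_r$ be any two
independent weighted particle approximations such that, for all test functions
$\varphi$ on the respective spaces,
\begin{equation}\label{eq:inputs}
  \|\bbQ^N_l(\varphi)-\bbQ_l(\varphi)\|_p\leq\frac{C_l}{\sqrt N},
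  \qquad
  \|\bbQ^N_r(\varphi)-\bbQ_r(\varphi)\|_p\leq\frac{C_r}{\sqrt N}.
\end{equation}
Proposition~2.3 of CCS asserts that their merge satisfies, for all test
functions,
\begin{equation}\label{eq:printed}
  \sqrt N\,\|\bbQ^N_v(\varphi)-\bbQ_v(\varphi)\|_p
  \leq4\min(C_l,C_r)\,\|\bar\omega_c\|_\infty+2^{(p+1)/p}.
\end{equation}

\subsection{A counterexample}
\label{subsec:counterexample}

The minimum in \eqref{eq:printed} would let an exact block erase the error of
its neighbour. To see that this fails, take states in $\{-1,1\}$, let
$\nu_t=\delta_1$ for $t<T$, and let $\nu_T$ be uniform. Put $h_t=1$,
$\bbP_0=\nu_0$, $P_t(\cdot\mid x)=\nu_t$ and $q_t=\nu_t$, so that all the
weights equal $1$. Run dSMC on the balanced tree with $T+1=2^D$ leaves, and take
$\varphi=x_T$, whose true mean is $0$.

Let $m_k$ be the empirical mean of $x_T$ at the $k$-th ancestor of the leaf $T$,
the leaf itself being $k=0$, and set $m_{-1}=0$. Given $m_{k-1}$, the variable
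$m_k$ is an average of $N$ independent signs with mean $m_{k-1}$. Hence
$\bbE[1-m_k^2]=(1-1/N)\,\bbE[1-m_{k-1}^2]$, and
\[
  N\,\bbE[m_D^2]=N\big\{1-(1-1/N)^{D+1}\big\}\longrightarrow D+1
  \qquad(N\to\infty).
\]
At the root, the left input is exact, so $C_l=0$, and $C_r$ is finite by
Corollary~\ref{cor:lp} applied to the right subtree. With $p=2$, inequality
\eqref{eq:printed} would give $D+1\leq8$, which is false for $D\geq8$. The slip
is in Appendix~C of CCS, where the term corresponding to the last one in
\eqref{eq:product} is bounded with the constant of the left block instead of the
right one.

The additive constant must also be changed when $p$ is large. In the same model,
replace the right input at the root by a weighted sample that equals its
two-point target whenever $N\geq2$. Then \eqref{eq:inputs} holds for all $N$ and
$p$ with $C_l=0$ and $C_r=2$. The right-hand side of \eqref{eq:printed} is thus
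at most $12$, even with a maximum in place of the minimum. But
$\bbQ^N_v(\varphi)$ is now an average of $N$ independent fair signs. By the
central limit theorem, the lower limit of the left-hand side is at least the
$\mathcal{L}_p$ norm of a standard Gaussian variable, which is of order
$\sqrt p$.

\subsection{The corrected inequality}
\label{subsec:corrected}

Let $B_p$ be the smallest constant such that
$\|\bar Z-\bbE\bar Z\|_p\leq B_p/\sqrt N$ for every $N$ and every average of $N$
independent, identically distributed variables in $[-1,1]$. This is the constant
for which CCS substitute $2^{(p+1)/p}$. By (H), $B_p\leq\kappa_p$. In particular
the substitution is valid for $p\leq6$, since $\|R\|_6^6=48<2^6$.

Once both points are repaired, the argument of CCS yields
$2(C_l+C_r)\|\bar\omega_c\|_\infty+B_p$ on the right of \eqref{eq:printed}. This
still implies their bound $\bigO((4\Omega)^D)$. Identity \eqref{eq:threshold}
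gives the following statement, which is the same for $p=1$ and stronger for
$p>1$. It is proved in Appendix~\ref{app:proof}.

\begin{proposition}\label{prop:one-step}
Let $p\geq1$ and assume \eqref{eq:inputs}. For every test function $\varphi$,
\[
  \sqrt N\,\|\bbQ^N_v(\varphi)-\bbQ_v(\varphi)\|_p
  \leq2^{1/p}(C_l+C_r)\,\|\bar\omega_c\|_\infty+B_p .
\]
\end{proposition}

\section{Discussion}
\label{sec:discussion}

We have derived the polynomial error bound for dSMC from one observation: in the
stochastic order, reweighting by a density bounded by $\Omega$ multiplies the
error by at most $\Omega$, normalization included. This factor cannot be lowered
in general. If $w$ takes only the values $0$ and $\Omega$, and $\hat\mu$ agrees
with $\mu$ on $\{w=0\}$, then
$\Psi_w(\hat\mu)-\Psi_w(\mu)=\Omega(\hat\mu-\mu)$.

The state-space structure entered only through \eqref{eq:stitch}, so the proof
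applies to any binary tree of targets linked by bounded densities. Resampling
entered only through (H), which does not require identically distributed draws.
Proposition~\ref{prop:main} and its corollaries therefore hold for any scheme
whose draws are conditionally independent, with laws averaging to
$\widetilde\bbQ^N_v$. This includes stratified resampling but not systematic
resampling.

We do not claim that the exponent $1+\log_2\Omega$ is optimal. The proof adds
the errors of sibling blocks without allowing for cancellation between them, and
it uses no mixing property of the model.

\appendix
\section{Proof of Proposition~\ref{prop:one-step}}
\label{app:proof}

Put $w=\bar\omega_c$, $\Omega=\|w\|_\infty$, $\mu=\bbQ_l\otimes\bbQ_r$ and
$\hat\mu=\bbQ^N_l\otimes\bbQ^N_r$. By \eqref{eq:product} and \eqref{eq:inputs},
with the second term conditioned on $\bbQ^N_l$, every test function $g$
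satisfies
\begin{equation}\label{eq:product-lp}
  \|(\hat\mu-\mu)(g)\|_p\leq(C_l+C_r)/\sqrt N .
\end{equation}
Identity \eqref{eq:threshold} holds for every $u$, so we may use it at the
random level $u=\widetilde\bbQ^N_v(\varphi)\in[-1,1]$. It gives
$\hat\mu(g_u)=u$ and $\mu(g_u)=u+(\bbQ_v(\varphi)-u)/\Omega$. Since $g_u$ is
affine in $u$, it follows that
\[
  \big|\widetilde\bbQ^N_v(\varphi)-\bbQ_v(\varphi)\big|
  =\Omega\,\big|(\hat\mu-\mu)(g_u)\big|
  \leq\Omega\max\Big\{\big|(\hat\mu-\mu)(g_{-1})\big|,\
                      \big|(\hat\mu-\mu)(g_{1})\big|\Big\}.
\]
The test functions $g_{-1}$ and $g_1$ are deterministic. Bounding the $p$-th
power of the maximum by the sum of the two $p$-th powers, and applying
\eqref{eq:product-lp}, we obtain
\[
  \|\widetilde\bbQ^N_v(\varphi)-\bbQ_v(\varphi)\|_p
  \leq2^{1/p}\,\Omega\,(C_l+C_r)/\sqrt N .
\]
The definition of $B_p$, used conditionally on $\widetilde\bbQ^N_v$, gives
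$\|\bbQ^N_v(\varphi)-\widetilde\bbQ^N_v(\varphi)\|_p\leq B_p/\sqrt N$. Adding
the last two bounds proves the proposition. \qed

\end{document}
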